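# A Short Proof of Mean Square Convergence of the Markov Chain Distributed Particle Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Markov Chain Distributed Particle Filter (MCDPF), each of $N$ particles acquires its weight during a $k$-step random walk on a sensor network. Lee and West bounded its root mean square error at a fixed time by $O(k^{-1/2}+N^{-1/2})$, for a connected network with conditionally independent measurements whose joint density is bounded above and away from zero. We give a short, self-contained proof of their theorem. A second moment estimate replaces their quantitative central limit theorem, and one identity replaces their four propagation lemmas. The resulting bound holds for every $k\ge1$, covers bipartite networks, and grows only as the inverse square root of the spectral gap.**

***Index Terms*—Distributed estimation, mean square error, particle filtering, random walk, spectral gap.**

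## I. Introduction

Particle filters have been a standard tool for nonlinear Bayesian estimation since the bootstrap filter appeared [1], and their convergence is well understood when one processor sees all the data [2]. In a sensor network, each node knows only its own factor of the likelihood. The factors can be combined by relaying messages along a route [3], by consensus between neighbors [4], or by sending the particles themselves to the sensors.

The Markov Chain Distributed Particle Filter (MCDPF) of Lee and West [5] takes the third approach. Each particle walks randomly for $k$ steps and collects a fractional power of the likelihood at every node it visits. The main result of [6], Theorem 12 there, gives this filter a root mean square error of $O(k^{-1/2}+N^{-1/2})$ at each fixed time. It assumes a connected network and conditionally independent measurements with a joint density bounded above and away from zero. The bound grows as $\delta^{-1/2}e^{1/\delta}$ when the absolute spectral gap $\delta$ of the walk tends to zero.

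The proof in [6] compares each weight with a lognormal variable. It uses Steinsaltz's theorem on moment generating functions in the Markov chain central limit theorem [7], and traces the spectral gap through the constants of that theorem. Four further lemmas, adapted from [2], carry the error through the filter.

No Gaussian approximation is needed. The ratio of a weight to the true likelihood is $e^S$, where $S$ is a time average of a bounded, centered function. Thus $S$ stays in a fixed interval, the exponential is Lipschitz there, and it suffices to bound $\mathbf E S^2$. One algebraic identity then gives a recursion for the filter error. The only tools are the spectral theorem for a finite matrix, the Markov property, and the variance of an independent sum.

We know of no other proof of the theorem of [6], but our ingredients have clear precedents. The second moment estimate is classical [8], and the expansion used to prove it also appears in the proof of [9, Theorem 1.2]. The induction on a supremum over test functions follows Rebeschini and van Handel's treatment of the centralized filter [10, Section 1.1]. Centering the test function at its posterior mean is a standard device, used for example in [11]. Deeper perturbation results, aimed at uniformity in time under additional hypotheses, exist for compressed particle sets [12], gossip-based likelihoods [13], and general Feynman–Kac models [14]. A different distributed filter with local resampling is analyzed in [11] and [15].

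Section II gives the random walk estimate and Section III defines the filter. Section IV proves the theorem. Section V contains three supplements that the proof does not use, and Section VI concludes.

## II. Random Walks on Graphs

Let $G=(V,E)$ be a simple, undirected, connected graph with $m\ge2$ nodes and degrees $d(v)$. Let $\mathcal A$ be the transition matrix of the walk that moves to a uniformly chosen neighbor. Its stationary distribution is $\Pi_v=d(v)/(2|E|)$, and $\Pi_*=\min_v\Pi_v$ satisfies $m^{-2}\le\Pi_*\le m^{-1}$.

The matrix $\mathcal A$ is self-adjoint on $\ell^2(\Pi)$, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m\ge-1$. Let $\nu=\max_{j\ge2}|\lambda_j|$ and put

$$
\delta=1-\nu,\qquad \gamma=1-\lambda_2,\qquad \tau=\frac{2}{\gamma\sqrt{\Pi_*}}. \tag{1}
$$

Then $\gamma\ge\delta$. Moreover $\gamma>0$ even for bipartite graphs, where $\delta=0$.

*Lemma 1:* Let $f:V\to[-\beta,\beta]$ satisfy $\sum_v\Pi_vf(v)=0$. Let $Z_1,\dots,Z_k$ be a Markov chain with matrix $\mathcal A$ and any initial distribution. Then $S=\frac1k\sum_{j=1}^kf(Z_j)$ satisfies

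$$
\mathbf E S^2\le \frac{2\tau\beta^2}{k}.
$$

*Proof:* For $\lambda\in[-1,\lambda_2]$ we have $|\sum_{j=0}^r\lambda^j|=|1-\lambda^{r+1}|/(1-\lambda)\le2/\gamma$. The function $f$ is orthogonal to the constants, and $\|h\|_\infty\le\|h\|_{\ell^2(\Pi)}/\sqrt{\Pi_*}$ for every $h$. Expanding $f$ in eigenvectors therefore gives

$$
\Big\|\sum_{j=0}^r\mathcal A^jf\Big\|_\infty\le\tau\beta\qquad\text{for all }r\ge0. \tag{2}
$$

Now expand the square, counting the diagonal twice, and condition on $Z_i$:

$$
k^2\,\mathbf ES^2\le2\sum_{i=1}^k\mathbf E\Big[f(Z_i)\sum_{j=i}^kf(Z_j)\Big]
=2\sum_{i=1}^k\mathbf E\Big[f(Z_i)\sum_{j=0}^{k-i}\mathcal A^jf(Z_i)\Big]\le2k\tau\beta^2.\quad\blacksquare
$$

## III. Particle Filters

### A. The Optimal Filter

The signal is a Markov chain on $\mathbb R^n$ with initial law $\pi_0$ and kernel $K$. We write $(\mu,\varphi)=\int\varphi\,d\mu$ and $K\varphi(x)=\int\varphi(z)K(dz\mid x)$.

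Given the state $x$, the nodes take independent measurements with densities $\rho_v(y_v\mid x)$ on their measurement spaces $\mathcal Y_v$. As in [6, Section III], the joint density is assumed to satisfy, pointwise,

$$
0<\rho_0\le\rho(y\mid x)=\prod_{v\in V}\rho_v(y_v\mid x)\le\bar\rho<\infty. \tag{3}
$$

This forces each $\mathcal Y_v$ to have finite, positive volume. Integrating (3) over all measurements except $y_v$ then shows that each $\rho_v$ is also bounded above and away from zero.

Fix the observed data, and set $\rho_{v,t}(x)=\rho_v(y_{v,t}\mid x)$ and $\rho_t=\prod_v\rho_{v,t}$. We have shown that, for some finite $\ell$,

$$
\rho_0\le\rho_t(x)\le\bar\rho,\qquad|\ln\rho_{v,t}(x)|\le\ell\qquad\text{for all }v,t,x. \tag{4}
$$

Only (4) is used below, so unbounded measurement spaces are allowed whenever (4) holds at the observed data. The Feller and continuity assumptions of [6] are not needed. Put $\kappa=\bar\rho/\rho_0\ge1$.

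The optimal filter is defined by Bayes' recursion,

$$
(\pi_t,\varphi)=\frac{(\pi_{t-1},K(\rho_t\varphi))}{(\pi_{t-1},K\rho_t)}. \tag{5}
$$

### B. The MCDPF

Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$ and place them at any prescribed nodes. Let $\pi_t^N$ denote the empirical measure of $x_t^1,\dots,x_t^N$. At each time $t\ge1$ the filter takes three steps.

1. *Prediction.* Given the past, draw $\tilde x^1,\dots,\tilde x^N$ independently from $\pi_{t-1}^NK$.

2. *Measurement.* Particle $i$ takes $k$ random walk steps from its current node and visits $Z_1^i,\dots,Z_k^i$. Given the past and the predicted states, this path is a Markov chain with matrix $\mathcal A$. The particle receives the weight
$$
W^i=\prod_{j=1}^k\rho_{Z_j^i,t}(\tilde x^i)^{1/(k\Pi_{Z_j^i})}. \tag{6}
$$

3. *Resampling.* Given everything so far, draw $x_t^1,\dots,x_t^N$ independently from among the $\tilde x^i$, with probabilities proportional to the $W^i$.

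The measure $\pi_t^N$ is the one called $\pi^N_{t|t,k}$ in [6, Section III-C and Theorem 12]. The walks of different particles may depend on each other in any way.

## IV. Mean Square Convergence

### A. Preliminaries

Write $\|\xi\|_2=(\mathbf E\xi^2)^{1/2}$. If $\xi_1,\dots,\xi_N$ are independent given a $\sigma$-algebra $\mathcal F$ and $|\xi_i|\le b$, then adding conditional variances gives

$$
\Big\|\frac1N\sum_{i=1}^N\big(\xi_i-\mathbf E[\xi_i\mid\mathcal F]\big)\Big\|_2\le\frac b{\sqrt N}. \tag{7}
$$

The network enters the proof only through the following lemma.

*Lemma 2:* Assume (4), and put $\beta=2\ell/\Pi_*$ and $B=2\beta e^\beta\,\Pi_*^{-1/4}$. At every time $t$, every particle satisfies

$$
\|W^i-\rho_t(\tilde x^i)\|_2\le\bar\rho\,\varepsilon,\qquad\text{where }\varepsilon=\frac B{\sqrt{\gamma k}}.
$$

*Proof:* Condition on the past and the predicted states, and let

$$
f(v)=\frac{\ln\rho_{v,t}(\tilde x^i)}{\Pi_v}-\ln\rho_t(\tilde x^i).
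$$

Then $\sum_v\Pi_vf(v)=0$ and $|f|\le\ell/\Pi_*+m\ell\le\beta$. Equation (6) reads

$$
W^i=\rho_t(\tilde x^i)\,e^S,\qquad S=\frac1k\sum_{j=1}^kf(Z^i_j). \tag{8}
$$

Since $|S|\le\beta$, we have $|e^S-1|\le e^\beta|S|$. By Lemma 1, the conditional mean of $(e^S-1)^2$ is at most $2\tau\beta^2e^{2\beta}/k=\varepsilon^2$. ∎

### B. Proof of Mean Square Convergence

*Theorem 3:* Run the MCDPF of Section III-B on a connected network with conditionally independent measurements. Assume (3), or only (4). Then for all $t\ge0$, all $N,k\ge1$, and all bounded Borel $\varphi$,

$$
\big\|(\pi_t^N,\varphi)-(\pi_t,\varphi)\big\|_2\le4(2\kappa)^t\,\|\varphi\|_\infty\Big(\frac B{\sqrt{\gamma k}}+\frac1{\sqrt N}\Big). \tag{9}
$$

*Proof:* Let $D_t$ be the supremum of the left side over $\|\varphi\|_\infty\le1$, and put $\eta=\varepsilon+N^{-1/2}$. By (7), $D_0\le\eta$.

Fix $t\ge1$ and $\|\varphi\|_\infty\le1$, and set

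$$
a=(\pi_t,\varphi),\qquad\hat a=\frac{\sum_iW^i\varphi(\tilde x^i)}{\sum_iW^i},\qquad\psi=\rho_t\cdot(\varphi-a).
$$

Then $|a|,|\hat a|\le1$ and $|\psi|\le2\bar\rho$. By (5), $(\pi_{t-1},K\psi)=0$. Since $\sum_iW^i(\varphi(\tilde x^i)-\hat a)=0$, we have the identity

$$
(\hat a-a)\,\frac1N\sum_i\rho_t(\tilde x^i)
=\frac1N\sum_i\psi(\tilde x^i)+\frac1N\sum_i\big(W^i-\rho_t(\tilde x^i)\big)\big(\varphi(\tilde x^i)-\hat a\big). \tag{10}
$$

The left side has absolute value at least $\rho_0|\hat a-a|$.

By (7), the first average on the right is within $2\bar\rho/\sqrt N$, in $\|\cdot\|_2$, of its conditional mean $(\pi^N_{t-1},K\psi)$. That mean has norm at most $2\bar\rho D_{t-1}$, because $(\pi_{t-1},K\psi)=0$ and $|K\psi|\le2\bar\rho$. The second average has norm at most $2\bar\rho\varepsilon$, by Lemma 2 and the triangle inequality. Hence $\|\hat a-a\|_2\le2\kappa(D_{t-1}+\eta)$.

Applying (7) to the resampling step gives $\|(\pi_t^N,\varphi)-\hat a\|_2\le N^{-1/2}\le\eta$, so

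$$
D_t\le2\kappa(D_{t-1}+\eta)+\eta. \tag{11}
$$

As $\kappa\ge1$, this implies $D_t+3\eta\le2\kappa(D_{t-1}+3\eta)$. Therefore $D_t\le4(2\kappa)^t\eta$. ∎

It remains to match (9) with the form of the bound in [6]. For $\delta>0$, that bound uses the function [6, (29)]

$$
\begin{aligned}
\Phi(k,\nu)={}&\frac{2C'L'}k\big[H(2L')+H(L')\big]+\frac Ck\big[H(2\sqrt[3]3L)+2H(\sqrt[3]3L)\big]\\
&+u^4-2u+1,
\end{aligned} \tag{12}
$$

where $H(z)=e^{z^2/k}+(k-z^2)^{-1}$ and $C=((4e)^2+3+2\delta)/\delta$. Here $u=e^{\sigma^2/(2k)}$ for an asymptotic variance $\sigma^2\ge0$, and $C',L,L'$ are positive constants whose values do not matter for us.

The terms $(k-z^2)^{-1}$ come from geometric series, which converge for $k>\max(2L',2\sqrt[3]3L)^2$. This is therefore the range of $k$ in which (12) applies. (The symbol $\vee$ in the threshold of [6, Lemma 7] must be read as a maximum.)

*Corollary 4 (Lee and West [6, Theorem 12]):* Under the hypotheses of Theorem 3, there are constants $\phi_t$ and $c_{t|t}$, independent of $N$, $k$, $\varphi$ and the edge set of $G$, such that

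$$
\big\|(\pi_t^N,\varphi)-(\pi_t,\varphi)\big\|_2\le\|\varphi\|_\infty\Big(\phi_t\sqrt{\Phi(k,\nu)}+\frac{\sqrt{c_{t|t}}}{\sqrt N}\Big) \tag{13}
$$

whenever $\delta>0$ and $k$ is in the range above. The error is $O(k^{-1/2}+N^{-1/2})$. Its dependence on the gap is $O(\delta^{-1/2})$, and hence $O(\delta^{-1/2}e^{1/\delta})$.

*Proof:* Every value of $H$ in (12) is at least $1$. Also $u^4-2u+1\ge(u-1)^2\ge0$, since $u\ge1$. Thus

$$
\Phi\ge \frac Ck\ge\frac1{\delta k}\ge\frac1{\gamma k}.
$$

Replacing $\Pi_*$ by $m^{-2}$ in the definitions of $\beta$ and $B$ gives a number $\bar B\ge B$ that depends only on $m$ and $\ell$. Then (9) implies (13) with $\phi_t=4(2\kappa)^t\bar B$ and $c_{t|t}=16(2\kappa)^{2t}$. The rates follow directly from (9). ∎

Theorem 3 also applies when $\delta=0$, where $\Phi$ is undefined. The four-node square simulated in [6, Section V] is such a case. Its eigenvalues are $1,0,0,-1$, so $\delta=0$ while $\gamma=1$.

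## V. Supplementary Results

### A. Resampling Within Nodes

The theorem of [6] concerns resampling from the whole population. The pseudocode in [6, Algorithm 1] instead works node by node. Each particle at node $v$ draws its predicted state from the average of $K(\cdot\mid x^j_{t-1})$ over the particles $j$ at $v$. After the walks, each particle stays where it is and resamples its state from the weighted particles at its own node, independently of the others. Identity (10) handles this version as well.

*Theorem 5:* Consider the node-by-node version on a connected network, and assume (4). Suppose that, given the past, all predictions and all walks at each time are mutually independent. Then the empirical measure of all $N$ particles satisfies (9) with the right side multiplied by $m$.

*Proof:* Let $I_{v,t}$ be the set of particles at $v$ at the end of time $t$. Redefine

$$
D_t=\sup_{\|\varphi\|_\infty\le1}\sum_{v\in V}\Big\|\frac1N\sum_{i\in I_{v,t}}\big(\varphi(x_t^i)-(\pi_t,\varphi)\big)\Big\|_2.
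$$

This dominates the error in question, and $D_0\le m\eta$ by (7).

With $\varphi,a,\psi$ as before, put $T_v=\frac1N\sum_i\mathbf 1\{i\in I_{v,t}\}\psi(\tilde x^i)$. Given the past, the summands are independent and $T_v$ has mean

$$
\sum_{w\in V}(\mathcal A^k)_{wv}\,\frac1N\sum_{i\in I_{w,t-1}}K\psi(x^i_{t-1}).
$$

The rows of $\mathcal A^k$ sum to one and $(\pi_{t-1},K\psi)=0$. Together with (7), this gives $\sum_v\|T_v\|_2\le2\bar\rho(D_{t-1}+m/\sqrt N)$.

Let $\hat a_v$ be the weighted mean of $\varphi(\tilde x^i)$ over $I_{v,t}$, with $\hat a_v=a$ if that set is empty. Identity (10) holds with $\hat a_v$ in place of $\hat a$ and the sums restricted to $I_{v,t}$. It gives

$$
\rho_0\Big\|\frac{|I_{v,t}|}N(\hat a_v-a)\Big\|_2\le\|T_v\|_2+2\bar\rho\varepsilon.
$$

By (7), resampling adds at most $N^{-1/2}$ at each node. Summing over $v$ shows that $D_t/m$ satisfies (11). ∎

### B. A Smaller Constant

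The factor $e^\beta$ in $B$ keeps the proof of Lemma 2 short, but it can be removed. The following argument combines a second-order expansion of the kind used by Rio [16, Ch. 2] with an absorption step in the spirit of Khas'minskii [17].

*Theorem 6:* Theorems 3 and 5 remain true with $B=7\beta\,\Pi_*^{-1/4}$.

*Proof:* With this $B$ we have $\varepsilon^2\ge20\tau\beta^2/k$. If $k<28\tau\beta^2$, the right side of (9) is at least the trivial bound $2\|\varphi\|_\infty$. So assume $k\ge28\tau\beta^2$. By (8), it suffices to prove $\mathbf E(e^S-1)^2\le20\tau\beta^2/k$ in the setting of Lemma 1.

Let $F(z)=(e^z-1)^2$. Then $F(0)=F'(0)=0$ and

$$
|F''(z)|=|2+6(e^z-1)+4F(z)|\le5+7F(z).
$$

For $0\le r\le1$ put $S_r=\int_0^rf(Z_{\lceil ks\rceil})\,ds$, so that $S_1=S$. Taylor's formula, with the substitution $z=S_s$, gives

$$
F(S_r)=\int_0^rF''(S_s)\,f(Z_{\lceil ks\rceil})\,(S_r-S_s)\,ds.
$$

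Fix $s\in(0,r]$, put $i=\lceil ks\rceil$, and condition on $Z_1,\dots,Z_i$. This determines the first two factors of the integrand. For $q\in\{s,r\}$, the conditional mean of $k(S_q-S_{(i-1)/k})$ is a convex combination of two sums of the form (2), possibly empty, evaluated at $Z_i$. So the conditional mean of $S_r-S_s$ has absolute value at most $2\tau\beta/k$.

The finite number $U=\sup_r\mathbf EF(S_r)$ therefore satisfies

$$
U\le\frac{2\tau\beta^2}k(5+7U)\le\frac{10\tau\beta^2}k+\frac U2.
$$

Hence $U\le20\tau\beta^2/k$. ∎

### C. The Boundedness Assumption

To bound the individual factors in (4), we used (3) for all measurement values. If (3) were imposed only at the observed data, the convergence rate would be false.

Let $G$ be a triangle and let $K(\cdot\mid x)$ be the standard normal law on $\mathbb R$ for every $x$. Let the three sensors report centered Gaussians with standard deviations $e^{-x^4}$, $e^{x^4}$ and $1$. Suppose all three report $0$ at time $1$. The joint likelihood is then a positive constant, so $\pi_1$ is standard normal.

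Start independent walks at node $3$. A particle with state $x$ that makes $M_v$ visits to node $v$ has weight proportional to

$$
\exp\{3x^4(M_1-M_2)/k\}.
$$

The event $M_1>M_2$ has positive probability, so the weights have infinite mean. They are bounded when $|x|\le1$. By the strong law of large numbers and (7), $\pi_1^N([-1,1])\to0$ in mean square as $N\to\infty$. The error on this set thus tends to $\pi_1([-1,1])>0$, whatever the value of $k$.

## VI. Conclusion

The mean square theorem of Lee and West follows from a second moment bound for the walk and the identity (10). For likelihoods satisfying (4) on any connected network, the error at a fixed time is $O((\gamma k)^{-1/2}+N^{-1/2})$ for all $k$ and $N$. With independent walks, the same rate holds when resampling is done within nodes. As in [6], the constants grow with time, and no time-uniform bound is claimed.
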